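# Which Kernels Have a Dynamic Fast Transform?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Gaussian Transform evaluates sums $\sum_i q_i f(\|t-x_i\|_2^2)$ in $\mathbb R^d$, for Gaussian $f$, in $\log^{O(d)}(1/\varepsilon)$ time per point. Huang, Song, Weinstein, Yin, Zhang and Zhang made it dynamic and asked what can be done for slowly decaying kernels.

We determine the cost of this problem, up to a polynomial, for *every* radial kernel. Let $E_D(f)$ be the largest error of best degree-$D$ polynomial approximation to $f$ on an interval $[u,2u]$, and let $\Phi=\min_D\,(D^d+E_D(f)/\varepsilon)$. A fully dynamic data structure takes time $\Phi^{O(1)}$ per operation. In every dimension above an absolute constant, time $\Phi^{\Omega(1)}$ per point is necessary, even offline. Both bounds hide factors polynomial in the bit length. The lower bound assumes only that Orthogonal Vectors has no almost-linear non-uniform algorithm.

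It follows that decay is irrelevant. A kernel has an almost-linear high-accuracy transform in all fixed dimensions exactly when $s^jf^{(j)}(s)$ is bounded for every $j$. It has a polylogarithmic dynamic transform exactly when these bounds grow like $j^{O(j)}$. The main tool is an unconditional theorem: a kernel that is far from polynomials can simulate every other radial kernel on a grid.

## 1 Introduction

For almost forty years, the fast multipole method (FMM) of Greengard and Rokhlin [GR87] has been the standard way to sum the interactions among $N$ points without visiting every pair. Given sources $x_1,\dots,x_N\in\mathbb R^d$, charges $q_i$, and a radial kernel $\mathsf K(x,y)=f(\|x-y\|_2^2)$, the task is to evaluate

$$G(t)=\sum_{i=1}^N q_i\, f(\|t-x_i\|_2^2)$$

to error $\varepsilon\|q\|_1$. The method groups points into boxes and replaces the kernel between two boxes by a short expansion. Its Gaussian version, the Fast Gaussian Transform (FGT) [GS91], spends $\log^{O(d)}(1/\varepsilon)$ time per point.

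The same sums are basic in machine learning. One value of $G$ is a kernel density estimation (KDE) query, and the values at the sources form the product $\mathsf Kq$. Motivated by changing datasets, Huang et al. [HSW+22] gave an FGT that supports insertions, deletions and queries in polylogarithmic time. Their extension to other kernels requires $f$ to be monotone, to decay exponentially, and to have truncatable expansions. They left slowly decaying kernels as an open problem.

Conditions of this kind say when one technique works. They leave open whether another algorithm could handle the remaining kernels, or could handle the familiar ones much faster. To our knowledge, no converse was known in fixed dimension.

> *Which kernels have a fast transform, static or dynamic? For a given kernel, how fast can it be?*

### 1.1 Main Result

For $f:[0,\infty)\to[-1,1]$, define

$$E_D(f)=\sup_{u>0}\ \min_{\deg P\le D}\ \max_{s\in[u,2u]}|f(s)-P(s)|,\qquad \Phi_d(f,\varepsilon)=\min_{D\ge2}\Big(D^d+\frac{E_D(f)}{\varepsilon}\Big).$$

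The first term of $\Phi$ is the length of a degree-$D$ expansion. The second measures what the expansion misses, in units of the permitted error.

Our lower bounds use the Orthogonal Vectors problem (OV) on $n$ vectors of dimension $c\log n$. The *weak OV hypothesis* says that, for some $c$ and $\gamma>0$, it needs time $n^{1+\gamma}$ for all large $n$, even with advice. The *strong* hypothesis says this for every $\gamma<1$, with $c$ depending on $\gamma$.

**Theorem 1.1 (Cost of every kernel, informal version of Theorems B.1 and B.3).** *Write $\Phi=\Phi_d(f,\varepsilon)$. Up to factors polynomial in the bit length of the inputs:*

- *A data structure that can evaluate $f$ supports* Insert, Delete *and* KDE-Query *in worst-case time $\Phi^{O(1)}$.*
- *Under the weak OV hypothesis, there is a constant $d_0$ such that, whenever $d\ge d_0$ and $\Phi\ge d^{10d}$, every algorithm needs time $\Phi^{\Omega(1)}$ per point. This holds even when all points are given in advance.*

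*The constant $d_0$ and the exponents do not depend on $f$, $d$ or $\varepsilon$.*

The theorem assumes no monotonicity, positivity or differentiability, and $f$ may depend on the other parameters. For a fixed kernel it gives a classification.

**Theorem 1.2 (Classification, informal version of Theorem B.4).** *Let $f$ be Hölder continuous and approach a limit at some power rate. Let $M_j=\sup_{s>0}|s^jf^{(j)}(s)|$. Under the weak OV hypothesis:*

- *Time $(N/\varepsilon)^{o(1)}$ per point is achievable in every fixed dimension if and only if every $M_j$ is finite.*
- *Time $\mathrm{polylog}(N/\varepsilon)$ per point is achievable in every fixed dimension if and only if $M_j\le(2j)^{O(j)}$.*

*Both statements hold for the static problem and for the dynamic one. If some $M_j$ is infinite and the strong hypothesis holds, then the exponent of $N$ in the static problem, at inverse polynomial error, tends to $2$ as $d$ grows.*

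Finiteness of the $M_j$ is a form of *asymptotic smoothness*, the usual sufficient condition in the multilevel and hierarchical matrix literature [Bra91, Hac15]. Theorem 1.2 shows that it is necessary.

| Kernel | $f(s)$ | Decay | Time per point, large fixed $d$ |
|---|---|---|---|
| Gaussian | $e^{-s}$ | exponential | $\log^{\Theta(d)}(1/\varepsilon)$ |
| Rational quadratic | $(1+s)^{-a}$, any $a>0$ | slow | $\log^{\Theta(d)}(1/\varepsilon)$ |
| Epanechnikov | $\max(1-s,0)$ | compact support | $(1/\varepsilon)^{\Theta(1)}$ |
| Wave | $\sin(\sqrt s)/\sqrt s$ | slow | $(1/\varepsilon)^{\Theta(1)}$ |

**Remark on dynamization.** Under the weak hypothesis, a near-linear static algorithm in the single dimension $d_0$ implies a deterministic polylogarithmic dynamic algorithm in every fixed dimension. The static algorithm forces $f$ to be smooth, and smoothness supplies the data structure.

**Remark on unconditional results.** The reductions between kernels need no hypothesis. For example, a deterministic dynamic algorithm with time $\log^{o(d)}(1/\varepsilon)$ for either of the first two kernels in the table would give one for every kernel with $M_j\le(2j)^{O(j)}$ (Theorem B.5).

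**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the binary logarithm. The forward difference is $\Delta_hg(x)=g(x+h)-g(x)$, and $\mathrm i=\sqrt{-1}$.

### 1.2 Related Work

**Multipole methods.** Our upper bound is assembled from known ideas. Polynomial expansions for general smooth kernels appear in [FD09, Hac15]. Callahan and Kosaraju [CK95] maintain $N$-body potentials dynamically, and Lee and Gray [LG08] combine tree codes with sampling. Our contribution is the matching lower bound for all kernels.

**Hardness of kernel sums.** Backurs, Indyk and Schmidt [BIS17] proved hardness for Gaussian kernel problems in high dimension, and Alman and Guan [AG24] refined the bounds. The closest work is by Alman, Chu, Schild and Song [ACSS20]. They classify analytic kernels by polynomial approximability in dimension $\Theta(\log N)$ at very high accuracy. They also prove hardness for certain nonsmooth kernels in dimension $2^{O(\log^*N)}$. We take from them the idea of combining affine reparametrizations of $f$.

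**Hardness in low dimension.** Williams [Wil18] and Chen [Che18] reduced OV to geometric problems in dimensions $\mathrm{poly}(\log\log n)$ and $2^{O(\log^*n)}$. Saha, Xu and Ye [SXY26] reached superconstant dimension for furthest pair. We use a separate, elementary reduction, which exploits cancellation in weighted sums.

**Low-accuracy KDE.** Hashing and random features give running times polynomial in $d$ and $1/\varepsilon$ [CS17, LMS25, MSW26]. This is the regime of the second term of $\Phi$.

## 2 Technical Overview

Section 2.1 describes the algorithm. Section 2.2 explains how one kernel simulates another. Section 2.3 constructs a hard kernel in constant dimension.

### 2.1 Expansions Plus Sampling

A dyadic subdivision groups the source–target pairs into pairs of boxes. Within each pair of boxes, the squared distances lie in some $[u,2u]$, where we replace $f$ by a polynomial of degree $D$. The resulting sum is determined by about $D^d$ moments of the source box, which we maintain exactly. The remainder is at most $E_D$ per unit charge, so about $(E_D/\varepsilon)^2$ samples estimate it.

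### 2.2 One Kernel Simulates All Others

Scale the points by $\sqrt b$, and move the targets a distance $\sqrt a$ along a new axis. This turns $f(s)$ into $f(a+bs)$. Suppose the original squared distances lie in $\{0,\dots,T-1\}$. We want to express an arbitrary function on that set as a combination of the functions $f(a+bs)$, with small coefficients.

By duality, the only obstruction is a *stencil*: a vector $(c_s)$ for which $\sum_sc_sf(a+bs)$ is small for all $a,b$. We prove that any stencil forces $f$ to be close to a polynomial of degree $2T^4$, and we lose only a factor $2$ in the error.

Two arguments are needed. Elimination converts the stencil to an ordinary finite difference, but loses a factor $T^{O(T)}$. This is too much for kernels of finite smoothness. Averaging over $b$ has no such loss, but leaves a small multiple of $\sup|f|$. This is too much for analytic kernels. We therefore eliminate first, and then apply averaging to the remainder.

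### 2.3 A Hard Kernel in Constant Dimension

It remains to find one hard radial kernel on a small grid. We use the chirp $s\mapsto e^{-\pi\mathrm is/(2Q)}$, which is a Fourier matrix up to diagonal factors.

For bit vectors $X,Y$ and a large even constant $B$,

$$\Big(\sum_iX_iB^i\Big)\Big(\sum_jY_jB^{-j}\Big)=(\text{even integer})+\langle X,Y\rangle+\sum_{i<j}X_iY_jB^{i-j}.$$

Applying $e^{\pi\mathrm i(\cdot)}$ removes the first term and turns the second into $(-1)^{\langle X,Y\rangle}$. Making the third term negligible would require $B$ to grow with the number of bits, and then the dimension would grow too. Instead we keep $B$ constant. The third term is $O(1/B)$ *per bit*, so a short separable expansion cancels it.

This embeds OV in dimension $\Omega(d\log T)$ with a small overhead. Since $T=D^{\Omega(1)}$, the lower bound is $D^{\Omega(d)}$.

## 3 Conclusion and Future Directions

Under a weak hypothesis, polynomial expansion followed by sampling is optimal up to a polynomial for every radial kernel. This answers the question in [HSW+22] about slowly decaying kernels. Two limitations remain.

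First, $d_0$ is large and depends on the constants in the hypothesis, so we prove no lower bound in dimensions two or three. Some restriction is necessary. On the line, a search tree with three moments per node handles the Epanechnikov kernel in logarithmic time.

Second, our hard instances have $\Phi^{\Theta(1)}$ points. They exclude total time $N\log^{o(d)}(N/\varepsilon)$ for the FGT, but not time $O(N)+\log^{O(d)}(N/\varepsilon)$. That other question of [HSW+22] is not settled here.

## Appendix

**Roadmap.** Section A fixes the model and lists the classical facts we use. Section B states the results. Sections C and D give the data structure and its analysis. Section E proves the simulation theorem, and Section F proves the lower bound. Section G derives the classification and the transfer theorem.

## A Preliminaries

### A.1 The Problem

**Definition A.1.** A triple $(f,\varepsilon,L)$, with $L\ge4$ an integer, is *admissible* if:

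- $f:[0,\infty)\to[-1,1]$ is continuous and $2^{-L}\le\varepsilon\le1$;
- $f$ varies by at most $\varepsilon$ on every interval of length $2^{-L}$, and on $[2^L,\infty)$.

This only asks that $L$ bits resolve the kernel. Every continuous $f:[0,\infty)\to[-1,1]$ with a limit at infinity is admissible for large enough $L$.

**Definition A.2.** Coordinates and charges are multiples of $2^{-3L}$ of absolute value below $2^L$. At most $2^L$ sources are present at any time.

- The *static problem* gives $N$ sources and $N$ targets, and asks for $G$ at each target.
- The *dynamic problem* starts from the empty set and consists of $N$ insertions, deletions and queries.

Each answer must have error at most $\varepsilon\|q\|_1$ with probability at least $2/3$. An algorithm has *cost* $\tau$ if its program, including tables, has at most $\tau$ bits and it runs in time $N\tau$ for every $N$. The program may depend on $f,d,\varepsilon,L$.

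We use a randomized RAM with logarithmic cost. A dynamic algorithm of cost $\tau$ gives a static one of cost $O(\tau)$.

### A.2 Orthogonal Vectors

OV asks whether two sets of $n$ vectors in $\{0,1\}^m$ contain an orthogonal pair, one vector from each set.

**Definition A.3.** For $c\ge1$ and $0<\gamma<1$, let $\mathrm{OV}(c,\gamma)$ be the following statement. For all sufficiently large $n$, every bounded-error program for OV with $m=\lceil c\log n\rceil$ has length plus running time at least $n^{1+\gamma}$.

The *weak OV hypothesis* is that $\mathrm{OV}(c,\gamma)$ holds for some $c,\gamma$. The *strong OV hypothesis* is that for every $\gamma<1$ it holds for some $c$.

Both follow from the Strong Exponential Time Hypothesis for non-uniform algorithms at all large input lengths [IPZ01, Wil05]. If the weak hypothesis fails, then for every $k$ and $\delta>0$, $k$-SAT on $v$ variables has non-uniform algorithms with time $2^{(1/2+\delta)v}$ for infinitely many $v$. A small improvement in the exponent of OV, like those recently found for 3SUM and APSP [AV26], would leave it intact. We allow advice because the reduction must be told where an arbitrary $f$ is rough.

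### A.3 Polynomial Approximation

**Fact A.4 (Whitney's inequality, with the constant of [GKS02]).** *Let $g$ be continuous on a compact interval $J$, and let $k\ge2$. Some polynomial of degree less than $k$ approximates $g$ on $J$ within $3\sup|\Delta_h^kg(x)|$, where the supremum is over $x,x+kh\in J$.*

**Fact A.5 (Jackson and Markov, see [Che66]).** *On $[1,2]$, a function $g\in C^j$ is within $(2/D)^j\|g^{(j)}\|_\infty$ of a polynomial of degree at most $D$ whenever $D\ge2j$. Every polynomial $P$ of degree at most $D$ satisfies $\|P'\|_\infty\le2D^2\|P\|_\infty$ there.*

The definitions also give $E_{D+1}(f)\le E_D(f)\le1$ and, for $D\ge2$,

$$\Phi_d(f,\varepsilon)\ge2D^d\quad\Longrightarrow\quad D^d\le E_D(f)/\varepsilon\le2^L. \tag{1}$$

## B Our Result

Throughout, $(f,\varepsilon,L)$ is admissible.

### B.1 The Cost of a Kernel

**Theorem B.1 (Upper bound).** *Let $D\ge2$. If $E_D(f)\le\varepsilon/2$, there is a deterministic dynamic algorithm of cost $2^{O(d)}D^d(DL)^{O(1)}$. If $f$ can be evaluated to error $\varepsilon/4$ by a program of length and time $L^{O(1)}$, there is a randomized dynamic algorithm of cost $(\Phi_d(f,\varepsilon)L)^{O(1)}$. Both time bounds are worst case per operation, and both algorithms work against adaptive adversaries.*

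**Theorem B.2 (Simulation).** *There is an absolute constant $T_0$ with the following property. Let $d,M\ge2$ and $T$ be integers with $\max\{T_0,(d-1)M^2\}\le T\le2^L$. Suppose $E:=E_{2T^4}(f)>2\varepsilon$. Then for every $\psi:\{0,\dots,T-1\}\to[-1,1]$, the sums*

$$\sum_xq_x\,\psi(\|x-y\|^2),\qquad x,y\in\{0,\dots,M-1\}^{d-1},$$

*can be computed to error $10T\varepsilon\|q\|_1/E$ from $T+1$ instances of the problem for $(f,\varepsilon,L)$ in $\mathbb R^d$. Each instance is obtained by mapping the sources and targets one at a time and keeping the charges. The reduction uses $TL^{O(1)}$ bits of advice and $TL^{O(1)}$ time per point.*

**Theorem B.3 (Lower bound).** *Assume the weak OV hypothesis. There are constants $d_0,C_0$ and $c_0>0$ such that, for all $d\ge d_0$ and all admissible triples with $\Phi=\Phi_d(f,\varepsilon)\ge d^{10d}$, every static algorithm has cost at least $\Phi^{c_0}/L^{C_0}$.*

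### B.2 Consequences

Call $f$ *tame* if, for some $a>0$, it satisfies $|f(s)-f(s')|=O(|s-s'|^a)$ and $|f(s)-f(\infty)|=O(s^{-a})$. For tame $f$ and $\varepsilon\le1/2$, we take $L=\lceil C_f\log(1/\varepsilon)\rceil$, with $C_f$ large enough for admissibility. To accommodate $N$ sources, replace $\varepsilon$ by $\varepsilon/N$. We set $M_j=\infty$ if $f\notin C^j(0,\infty)$.

**Theorem B.4 (Classification).** *Let $f$ be tame, and assume the weak OV hypothesis. For either the static or the dynamic problem:*

1. *Cost $\varepsilon^{-o(1)}$ is achievable in every fixed dimension if and only if $M_j<\infty$ for all $j\ge1$.*
2. *Cost $\mathrm{polylog}(1/\varepsilon)$ is achievable in every fixed dimension if and only if $M_j\le(2j)^{Cj}$ for some $C$ and all $j\ge1$.*

*Under the strong OV hypothesis, we also have:*

3. *If some $M_j=\infty$, then for every $\delta>0$ there are constants $d,A$ such that no programs of length and time $O(N^{2-\delta})$ solve the static problem in $\mathbb R^d$ with $\varepsilon=N^{-A}$.*

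**Theorem B.5 (Transfer).** *Let $(f',\varepsilon',L')$ be admissible, and let $D'\ge2$ satisfy $E_{D'}(f')\le\varepsilon'/2$. There is an integer $D=(dD'L')^{O(1)}$ with the following property. If $\Phi_{d+1}(f,\varepsilon)\ge2D^{d+1}$, then a deterministic dynamic algorithm of cost $\tau$ for $(f,\varepsilon,L)$ in $\mathbb R^{d+1}$ gives one of cost $\tau\,2^{O(d)}(D'L'L)^{O(1)}$ for $(f',\varepsilon',L')$ in $\mathbb R^d$.*

## C Algorithms

Subdivide $[-2^L,2^L)^d$ dyadically until the side length is at most $2^{-3L}/(9\sqrt d)$. This takes $O(L+\log d)$ levels. Two boxes of side $h$ are *far* if their centers are at distance $\rho\ge8\sqrt d\,h$. They *interact* if they are far and their parents are not.

For an interacting pair, set $u=(7\rho/8)^2$. Fix a rational polynomial $P_u$ of degree at most $D$ with error at most $E_D(f)+\varepsilon/4$ on $[u,2u]$. If $x$ and $t$ lie in these two boxes, define $\widetilde{\mathsf K}(x,t)=P_u(\|x-t\|^2)$. Define $\widetilde{\mathsf K}(t,t)$ to be a fixed rational within $\varepsilon/4$ of $f(0)$.

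**Algorithm 1: Dynamic kernel summation**

**Members.**

- For each nonempty box $\mathcal B$, the moments $A_\alpha(\mathcal B)=\sum_{x_i\in\mathcal B}q_ix_i^\alpha$ for all multi-indices with $\|\alpha\|_1\le2D$.
- A balanced search tree of the sources, with subtree sums of $|q_i|$.

**Insert$(x,q)$ and Delete$(x,q)$.**

1. In each box containing $x$, add or subtract $qx^\alpha$ in every moment. Discard empty boxes.
2. Update the search tree.

**KDE-Query$(t)$.**

1. Let $\mathcal B$ be the smallest box containing $t$. Set $\widetilde G\leftarrow\widetilde{\mathsf K}(t,t)A_0(\mathcal B)$.
2. For each box $\mathcal B$ that interacts with a box containing $t$, expand $P_u(\|x-t\|^2)=\sum_\alpha p_\alpha x^\alpha$. Add $\sum_\alpha p_\alpha A_\alpha(\mathcal B)$ to $\widetilde G$.
3. In the randomized version, if $q\ne0$, draw $O((1+E_D(f)/\varepsilon)^2)$ indices with probabilities $|q_i|/\|q\|_1$. Add the average of
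$$\|q\|_1\,\mathrm{sgn}(q_i)\big(f(\|x_i-t\|^2)-\widetilde{\mathsf K}(x_i,t)\big),$$
evaluating $f$ to error $\varepsilon/4$.
4. Return $\widetilde G$.

## D Analysis

*Proof of Theorem B.1.*

**The partition of pairs.** For points in two boxes of side $h$, their distance differs from the center distance by at most $\sqrt d\,h$. Distinct input points therefore lie in far boxes at the last level. Children of far boxes are far, and the root is not far from itself. Hence each pair of distinct points lies in exactly one interacting pair of boxes.

Its squared distance lies in $[(7\rho/8)^2,(9\rho/8)^2]\subset[u,2u]$. Thus $\widetilde{\mathsf K}$ is well defined, and

$$|\mathsf K-\widetilde{\mathsf K}|\le E_D(f)+\varepsilon/4.$$

**Correctness.** All moments are stored exactly, so Steps 1 and 2 compute $\sum_iq_i\widetilde{\mathsf K}(x_i,t)$. This is accurate enough when $E_D(f)\le\varepsilon/2$.

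In general, each sample in Step 3 has magnitude at most $(E_D(f)+\varepsilon/2)\|q\|_1$. It estimates the remaining sum with bias at most $\varepsilon\|q\|_1/4$. Chebyshev's inequality gives the required guarantee. Using $O(L)$ random bits per draw changes the bias negligibly. The bits are fresh at each query, so the input may be adaptive.

**Running time.** Interacting boxes have $\rho<17\sqrt d\,h$. A volume bound shows that $2^{O(d)}$ integer vectors have norm below $17\sqrt d$. So each box interacts with $2^{O(d)}$ others.

Also, $\rho^2/h^2$ is an integer below $289d$, so each level needs $O(d)$ polynomials. In the variable $s/u$, their coefficients have size $2^{O(D)}$ and can be rounded to $O(D+L)$ bits. All stored numbers thus have $(dDL)^{O(1)}$ bits.

Each box has at most $(2D+1)^d$ moments. Horner's rule performs each expansion with $D$ multiplications by a quadratic. This gives the deterministic bound. Each sample takes $(dDL)^{O(1)}$ time, and choosing $D$ to attain $\Phi$ gives the randomized bound. ∎

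## E Error Estimation for Arbitrary Stencils

The next lemma is the analytic core of the paper. Its first step is the classical elimination for linear functional equations [Wil1918]. Its second adapts the averaging in Stechkin's proof of Jackson's theorem [Ste51]. General moduli of smoothness were compared in [BS71]. We need a bound that is uniform over all stencils, with degree polynomial in their length.

**Lemma E.1.** *There is an absolute constant $T_0$ such that the following holds for integers $T\ge T_0$. Let $g$ be continuous on $[0,4]$, and let $c\in\mathbb R^T$ have $\|c\|_\infty=1$. Suppose that*

$$\Big|\sum_{s=0}^{T-1}c_s\,g(a+bs)\Big|\le\eta\qquad\text{for all }a\in[0,3],\ b\in[0,1/T].$$

*Then some polynomial of degree at most $2T^4$ approximates $g$ within $2\eta$ on $[1,2]$.*

*Proof.* After changing the sign of $c$ if necessary, choose $r$ with $c_r=1$. Set

$$J=[\tfrac12,\tfrac52],\qquad b_0=\frac1{8T},\qquad W=[0,2b_0],\qquad F(x,b)=\sum_sc_s\,g(x+(s-r)b).$$

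Taking $a=x-rb$ in the hypothesis shows that $|F|\le\eta$ on $J\times W$.

**Step 1: a coarse approximation.** Let $0\le h\le1/(8T^2)$. For $s\ne r$, define

$$\nabla_sF(x,b)=F\Big(x+h,\ b-\frac h{s-r}\Big)-F(x,b).$$

This translation fixes $x+(s-r)b$, so $\nabla_s$ annihilates the $s$-th summand of $F$. The operators commute, and the $r$-th summand is $g(x)$. Therefore

$$\Big(\prod_{s\ne r}\nabla_s\Big)F(x,b_0)=\Delta_h^{T-1}g(x).$$

The left side is a signed sum of $2^{T-1}$ values of $F$. Their second arguments are within $Th\le b_0$ of $b_0$, so they lie in $W$. It follows that $|\Delta_h^{T-1}g(x)|\le2^{T-1}\eta$ whenever $x,x+(T-1)h\in J$.

For a positive integer $\lambda$, the difference $\Delta_{\lambda h}^{T-1}g(x)$ is a sum of $\lambda^{T-1}$ differences of order $T-1$ and step $h$. All of them use only points of $[x,x+(T-1)\lambda h]$. Taking $\lambda=16T^2$ covers every step up to $2$. Fact A.4 now gives $g=P_0+\xi$ on $J$, where $\deg P_0<T$ and

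$$\sup_J|\xi|\le3(32T^2)^{T-1}\eta. \tag{2}$$

**Step 2: removing the loss.** Define the polynomial

$$\varphi(b)=Z^{-1}\Big(1-\frac{(b-b_0)^2}{4}\Big)^{T^4},$$

where $Z$ is chosen so that $\int_W\varphi=1$. For $T\ge8$, the interval $|b-b_0|\le T^{-2}$ lies in $W$. On it, the power is at least $3/4$ by Bernoulli's inequality. Hence $Z\ge T^{-2}$, and

$$0\le\varphi(b)\le T^2e^{-T^2/256}\qquad\text{for }b\in[-\tfrac32,\tfrac32]\setminus W. \tag{3}$$

Fix $x\in[1,2]$. Averaging $F(x,\cdot)$ against $\varphi$ gives

$$\Big|g(x)+\sum_{s\ne r}c_s\int_Wg(x+(s-r)b)\,\varphi(b)\,db\Big|\le\eta. \tag{4}$$

Consider the term with $j=s-r\ne0$. Its arguments $x+jb$ lie in $J$, so we may substitute $g=P_0+\xi$. The contribution of $P_0$ is a polynomial in $x$ of degree below $T$. Compare the contribution of $\xi$ with

$$Q_j(x)=\frac1{|j|}\int_J\xi(z)\,\varphi\Big(\frac{z-x}{j}\Big)dz=\int_{\{b\,:\,x+jb\in J\}}\xi(x+jb)\,\varphi(b)\,db.$$

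The first expression shows that $Q_j$ is a polynomial of degree at most $2T^4$. In the second, the domain contains $W$, lies in $[-\frac32,\frac32]$, and has length at most $2$. By (2) and (3), replacing all the contributions of $\xi$ by the $Q_j$ changes the expression in (4) by at most

$$T\cdot3(32T^2)^{T-1}\eta\cdot2T^2e^{-T^2/256}.$$

This is at most $\eta$ once $T$ exceeds an absolute constant. After the replacement, every term other than $g(x)$ is a polynomial in $x$. ∎

**Lemma E.2.** *Let $T\ge T_0$. Suppose $g$ is continuous on $[0,4]$, and every polynomial of degree at most $2T^4$ has error at least $E'>0$ against $g$ on $[1,2]$. Then every $\psi\in[-1,1]^T$ can be written as*

$$\psi(s)=\sum_{i=0}^T\lambda_i\,g(a_i+b_is),\qquad 0\le s<T,$$

*with $a_i\in[0,3]$, $b_i\in[0,1/T]$ and $\sum_i|\lambda_i|\le2T/E'$.*

*Proof.* Let $V\subset\mathbb R^T$ be the compact set of vectors $\pm(g(a+bs))_s$ with $a,b$ in these ranges. By Lemma E.1, every $c\in\mathbb R^T$ satisfies

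$$\max_{v\in V}\langle c,v\rangle\ge\frac{E'}2\|c\|_\infty\ge\frac{E'}{2T}\|c\|_1\ge\Big\langle c,\frac{E'}{2T}\psi\Big\rangle.$$

So no hyperplane strictly separates $E'\psi/(2T)$ from $V$, and this point lies in the convex hull of $V$. By Carathéodory's theorem, $T+1$ elements of $V$ suffice. ∎

*Proof of Theorem B.2.* Choose $u$ for which the best error in degree $2T^4$ on $[u,2u]$ is at least $E/2$. Since $E/2>\varepsilon$, admissibility gives $u<2^L$. Apply Lemma E.2 to $g(z)=f(uz)$, obtaining $\sum_i|\lambda_i|\le4T/E$.

In instance $i$, map a source $x$ and a target $y$ to

$$(\sqrt{ub_i}\,x,\ 0)\qquad\text{and}\qquad(\sqrt{ub_i}\,y,\ \sqrt{ua_i}).$$

Their squared distance is $u(a_i+b_i\|x-y\|^2)\le4u$. Combining the exact kernel sums with coefficients $\lambda_i$ therefore gives the desired sum.

Compute every coordinate to within $2^{-3L}$, in the format of Definition A.2. Since $d\le T\le2^L$, a squared distance changes by at most

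$$2\sqrt{4u}\cdot2\sqrt d\,2^{-3L}+4d\,2^{-6L}\le2^{-L}.$$

Each kernel value thus changes by at most $\varepsilon$. Round each $\lambda_i$ to within $\varepsilon/2$. The rounded coefficients have total magnitude at most $5T/E$.

In units of $T\varepsilon\|q\|_1/E$, rounding the points contributes error at most $4$, rounding the coefficients at most $1$, and the approximate answers at most $5$. The advice consists of $\lambda_i$, $\sqrt{ua_i}$ and $\sqrt{ub_i}$, each to $O(L)$ bits. ∎

## F Lower Bound in Constant Dimension

### F.1 From Orthogonality to a Chirp

Fix an integer $\ell\ge2$ and let $\Lambda=5\ell^22^\ell$. The proof below uses a block expansion as in [CW19], digit packing as in [Wil18], and Bluestein's chirp identity [Blu70]. The small phases that it cancels are of the kind discarded in Coppersmith's approximate Fourier transform [Cop94].

**Lemma F.1.** *Let $d',k\ge1$, and set $w=d'k$, $m=\ell w$ and $M=2^{\Lambda k}$. There is a function $\chi:\mathbb Z\to\mathbb C$ of modulus $1$ such that, for all $x,y\in\{0,1\}^m$,*

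$$\Big|\mathbf 1[\langle x,y\rangle=0]-\sum_{\iota\in I}u_\iota(x)\,v_\iota(y)\,\chi\big(\|\alpha_\iota(x)-\beta(y)\|^2\big)\Big|\le2^{-3m}.$$

*Here $|I|\le8^w$ and $|u_\iota|,|v_\iota|\le1$, and the maps $\alpha_\iota,\beta$ take values in $\{0,\dots,M-1\}^{d'}$. All these functions are computable in time polynomial in $m$, $2^\ell$ and the number of output bits.*

*Proof.* **Orthogonality as an average of parities.** Split $x$ and $y$ into $w$ blocks of $\ell$ bits. Expand each block into $2^\ell$ positions, indexed by $z\in\{0,1\}^\ell$. The vector $X$ has a $1$ at the position equal to the block of $x$. The vector $Y$ has a $1$ at each position $z$ that is not orthogonal to the block of $y$.

For $\sigma\in\{0,1\}^w$, let $X^\sigma$ be $X$ with block $j$ set to zero whenever $\sigma_j=0$. Then $\langle X^\sigma,Y\rangle$ counts the selected blocks on which $x$ and $y$ intersect. Hence

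$$\mathbf 1[\langle x,y\rangle=0]=2^{-w}\sum_\sigma(-1)^{\langle X^\sigma,Y\rangle}. \tag{5}$$

**Packing.** Arrange the positions in $d'$ groups of $\kappa=2^\ell k$, indexed by $\nu=(j,i)$ with $0\le i<\kappa$. Let $B=2^{5\ell^2}$ and $Q=B^{\kappa-1}$. Define

$$\alpha_j=\sum_iX^\sigma_{j,i}B^i,\qquad\beta_j=\sum_iY_{j,i}B^{\kappa-1-i},\qquad\theta_{j,i}=\sum_{i'>i}Y_{j,i'}B^{i-i'}.$$

Then $\alpha_j,\beta_j<B^\kappa=M$ and $0\le\theta_\nu\le1/(B-1)$. Since $B$ is even,

$$\langle\alpha,\beta\rangle/Q\equiv\langle X^\sigma,Y\rangle+\sum_\nu X^\sigma_\nu\theta_\nu\pmod2.$$

Set $\zeta_\nu=e^{-\pi\mathrm i\theta_\nu}-1$. It depends only on $y$, and $|\zeta_\nu|\le\pi/(B-1)\le2^{-4\ell^2}$. As $X^\sigma$ is a bit vector,

$$(-1)^{\langle X^\sigma,Y\rangle}=e^{\pi\mathrm i\langle\alpha,\beta\rangle/Q}\prod_\nu(1+X^\sigma_\nu\zeta_\nu)=e^{\pi\mathrm i\langle\alpha,\beta\rangle/Q}\sum_S\prod_{\nu\in S}X^\sigma_\nu\prod_{\nu\in S}\zeta_\nu. \tag{6}$$

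**Truncation.** Only sets $S$ with at most one position per block contribute. Keep those with $|S|\le w/\ell$. There are at most $2^w(2^\ell)^{w/\ell}=4^w$ of them.

For any fixed $X^\sigma$, at most $2^w$ terms of (6) are nonzero. The discarded terms therefore total at most

$$2^w\big(2^{-4\ell^2}\big)^{w/\ell}=2^{w-4m}\le2^{-3m}.$$

**The chirp.** Let $\chi(s)=e^{-\pi\mathrm is/(2Q)}$. Then

$$e^{\pi\mathrm i\langle\alpha,\beta\rangle/Q}=\overline{\chi(\|\alpha\|^2)}\ \overline{\chi(\|\beta\|^2)}\ \chi(\|\alpha-\beta\|^2).$$

Substitute the truncated form of (6) into (5). The lemma follows with $\iota=(\sigma,S)$ and

$$u_\iota(x)=2^{-w}\,\overline{\chi(\|\alpha\|^2)}\prod_{\nu\in S}X^\sigma_\nu,\qquad v_\iota(y)=\overline{\chi(\|\beta\|^2)}\prod_{\nu\in S}\zeta_\nu.\qquad∎$$

### F.2 Proof of the Lower Bound

**Lemma F.2.** *Let $d>\max\{T_0,2^{2\Lambda}\}$ and $\Phi=\Phi_d(f,\varepsilon)\ge d^{10d}$. There is an integer $m$ with*

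$$\max\Big\{d,\frac{\log\Phi}{32\Lambda}\Big\}\le m\le\frac L5$$

*such that the following holds for every $n\le2^m$. Suppose a program of length plus time $R$ solves the static problem on $n$ sources and $n$ targets. Then a program of length plus time $2^{4m/\ell}(R+n)L^{O(1)}$ solves OV on $n$ vectors of dimension $m$.*

*Proof.* **Parameters.** Set $d'=d-1$ and $k=\lfloor\log\Phi/(16\Lambda d)\rfloor$. Since $\log\Phi\ge20\Lambda d$, we have $k\ge1$. Take $w,m,M$ from Lemma F.1. The lower bounds on $m$ follow from $\ell d'\ge d$ and $k\ge\log\Phi/(32\Lambda d)$.

Let $T=d'M^2$, $D=2T^4$ and $E=E_D(f)$. Since $d'\ge4\Lambda$,

$$T=d'\,2^{2\Lambda k}\le2^{d'/2}\,2^{d'k/2}\le2^w.$$

We also have

$$2D^d\le(4d^4)^d\,2^{8\Lambda kd}\le d^{5d}\sqrt\Phi\le\Phi.$$

By (1), it follows that

$$2^L\ge E/\varepsilon\ge D^d\ge2^{8\Lambda kd}\ge2^{5m}.$$

So $m\le L/5$, and the hypotheses of Theorem B.2 hold.

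**Reduction.** Sum the formula of Lemma F.1 over all $n^2$ input pairs. The number of orthogonal pairs is within $n^22^{-3m}\le2^{-m}$ of

$$\sum_{\iota\in I}\sum_yv_\iota(y)\sum_xu_\iota(x)\,\chi\big(\|\alpha_\iota(x)-\beta(y)\|^2\big). \tag{7}$$

Round $u_\iota$ and $v_\iota$ to $3L$ fractional bits, keeping their moduli at most $1$. This changes (7) by $O(8^wn^22^{-3L})$, which is at most $2^{-m}$.

Split $u_\iota$ and $\chi$ into real and imaginary parts. Each innermost sum becomes four sums of the form in Theorem B.2, each with $\|q\|_1\le n$. Evaluating them by that theorem adds total error at most

$$8^w\cdot n\cdot4\cdot\frac{10T\varepsilon n}{E}\le40\cdot16^w\cdot4^m\cdot2^{-5m}\le40\cdot2^{-m},$$

where we used $w\le m/2$. The three errors sum to less than $1/2$. Rounding therefore gives the exact number of orthogonal pairs.

**Running time.** We solve at most $4\cdot8^w(T+1)=O(2^{4m/\ell})$ static instances. Repeat each $O(m)$ times and take medians, so that all answers are accurate together with probability at least $2/3$. Since $2^\ell\le d\le m\le L$, the other work takes $L^{O(1)}$ time per point per instance. The advice has $TL^{O(1)}$ bits. ∎

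*Proof of Theorem B.3.* Suppose $\mathrm{OV}(c,\gamma)$ holds, and set $\ell=\lceil8c/\gamma\rceil$. Take $m$ from Lemma F.2 and let $n=\lfloor2^{m/c}\rfloor$. Since $m\ge d$, we can choose $d_0$ so that the lemma applies and $n$ is large enough for the hypothesis.

Vectors of dimension $\lceil c\log n\rceil\le m$ can be padded with zeros. Also, $2^{4m/\ell}\le(2n)^{\gamma/2}$. An algorithm of cost $\tau$ has $R\le(n+1)\tau$, so

$$n^{1+\gamma}\le n^{1+\gamma/2}\,\tau\,L^{O(1)}.$$

Thus $\tau\ge\Phi^{\gamma/(64c\Lambda)}/L^{O(1)}$. ∎

## G Classification and Transfer

### G.1 Smoothness

**Lemma G.1.** *We have $E_D(f)=D^{-\omega(1)}$ if and only if all $M_j$ are finite. We have $E_D(f)=O(\exp(-D^\beta))$ for some $\beta>0$ if and only if $M_j\le(2j)^{Cj}$ for some $C$ and all $j\ge1$.*

*Proof.* This is the classical Jackson–Bernstein argument, applied uniformly to $g_u(z)=f(uz)$ on $[1,2]$. Note that $\sup_u\|g_u^{(j)}\|_\infty=M_j$.

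Fact A.5 gives $E_D\le(2/D)^jM_j$ for $D\ge2j$. This proves the first "if". For the second, assume $C\ge1$ and take $j=\lfloor\frac12(D/(2e))^{1/C}\rfloor$, which gives $E_D\le e^{-j}$.

Conversely, let $P_i$ be a best approximation to $g_u$ of degree at most $2^i$. Then $g_u=P_0+\sum_i(P_{i+1}-P_i)$, and $\|P_{i+1}-P_i\|_\infty\le2E_{2^i}$. By Markov's inequality, the series can be differentiated termwise any number of times, and

$$M_j\le4+2\sum_{i\ge0}(8\cdot4^i)^jE_{2^i}.$$

This is finite under the first assumption. Under the second, it is $O(8^j\sup_{D\ge1}D^{2j+1}e^{-D^\beta})=(2j)^{O(j)}$. ∎

*Proof of Theorem B.4.* The "if" directions follow from Lemma G.1 and the deterministic part of Theorem B.1.

For the converses, apply Theorem B.3 in dimension $d_0$. Cost $\varepsilon^{-o(1)}$ forces $\Phi=\varepsilon^{-o(1)}$. The degree $D(\varepsilon)$ attaining $\Phi$ then satisfies $D(\varepsilon)=\varepsilon^{-o(1)}$ and $E_{D(\varepsilon)}\le\varepsilon\Phi\le\sqrt\varepsilon$ for small $\varepsilon$. Given $j$ and a large $D$, take $\varepsilon=D^{-2j}$. Then $D(\varepsilon)\le D$, so $E_D\le D^{-j}$.

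Similarly, polylogarithmic cost gives $E_D\le\sqrt\varepsilon$ for some $D\le\log^{O(1)}(1/\varepsilon)$ and all small $\varepsilon$. Hence $E_D=O(\exp(-D^\beta))$ for some $\beta>0$. Lemma G.1 now proves parts 1 and 2.

For part 3, assume $\delta<1$. Choose $c$ so that $\mathrm{OV}(c,1-\delta/2)$ holds, set $\ell=\lceil16c/\delta\rceil$, and fix $d$ as in Lemma F.2. By Lemma G.1, there is a $j$ with $E_D\ge D^{-j}$ for infinitely many $D$. For each such $D$, set $\varepsilon=D^{-j-d}$. Monotonicity of $E_D$ gives $\Phi\ge D^d$.

For large $D$, take $m$ from Lemma F.2 and let $n=\lfloor2^{m/c}\rfloor\ge D^{\Omega(1)}$. Then $\varepsilon\ge n^{-A}$ for a constant $A$, and $L=O(\log n)$. An $O(n^{2-\delta})$ program for accuracy $n^{-A}$ solves the instances of that lemma. It therefore solves OV with length plus time $n^{2-3\delta/4}\,\mathrm{polylog}(n)$ for infinitely many $n$, a contradiction. ∎

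**The examples in Section 1.1.** The first two kernels are analytic and bounded by $1$ on the right half-plane. Bernstein's ellipse bound gives $E_D=O(2^{-D})$. On $[1,2]$ they satisfy $|f^{(D+1)}|\ge2^{-O(D)}$. Taking a difference of order $D+1$ and step $1/(D+1)$ then gives $E_D\ge D^{-O(D)}$. Hence $\Phi=\log^{\Theta(d)}(1/\varepsilon)$.

The Epanechnikov kernel has a corner, so $E_D=\Omega(1/D)$ by Bernstein's theorem on approximating $|x|$. The wave kernel alternates in sign more than $D+1$ times on $[u,2u]$ for a suitable $u=\Theta(D^2)$, with amplitude $\Omega(1/D)$. So again $E_D=\Omega(1/D)$. In both cases, $\Phi=(1/\varepsilon)^{\Theta(1)}$.

### G.2 Transfer Between Kernels

*Proof of Theorem B.5.* We use reduction modulo small primes, in the style of Kedlaya and Umans [KU11]. Run the deterministic Algorithm 1 for $f'$, but obtain the box sums $\sum_{x_i\in\mathcal B}q_iP_u(\|x_i-t\|^2)$ without using moments.

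After clearing denominators, the points, charges and coefficients are integers. Each box sum is then an integer of $(dD'L')^{O(1)}$ bits. It is determined by its residues modulo the primes $p\le p_*$, for some $p_*=(dD'L')^{O(1)}$. Set $T=\max\{T_0,dp_*^2\}$ and $D=2T^4$.

Fix a box, one of the $O(d)$ polynomials at its level, and a prime $p$. Reduce all coordinates modulo $p$. Merge sources that now coincide, and reduce their total charge modulo $p$. This leaves at most $p^d$ sources in $\{0,\dots,p-1\}^d$, with $\|q\|_1\le p^{d+1}$. An update changes one of them.

Apply Theorem B.2 in dimension $d+1$ to $\psi(s)=(P_u(s)\bmod p)/p$. By (1), $D^{d+1}\le E_D(f)/\varepsilon\le2^L$, so the theorem applies and all inputs are legal. Multiplying its answer by $p$ approximates an integer congruent to the box sum, with error at most

$$10Tp^{d+2}/D^{d+1}<1/2.$$

Rounding recovers the residue, and Chinese remaindering recovers the box sum. Each operation for $f'$ uses $2^{O(d)}(D'L')^{O(1)}$ operations on structures for $f$, which are created when first needed. ∎
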